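# SHARP DIMENSION-FREE RATES FOR THE INPUT–NOISE INTERACTIONS FORCED BY A FIXED-ORDER VARIANCE METAMODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies what the mean and variance functions of a stochastic simulation model imply about the interactions between its inputs and its noise, for independent inputs and square-integrable output. Suppose the variance function is within relative $L^1$ error $\eta\le1$ of a metamodel whose terms involve at most $q$ inputs each. We prove that some model with the same mean and variance functions has at most a fraction $C(\eta+q^3k^{-3/2})$ of its noise variance in interactions with more than $k$ inputs, where $C$ is universal. For each fixed $q\ge2$, the order $\eta+k^{-3/2}$ is optimal in the worst case. For continuous inputs, we also obtain sharp bounds on the total Sobol' indices.

## 1 INTRODUCTION

A joint metamodel approximates the mean function $Y_m$ and the variance function $Y_d$ of a stochastic simulation model (Marrel et al. 2012). Unlike approaches that hold the seed fixed (Hart et al. 2017), it needs no control over the simulator's random numbers. It gives the Sobol' indices of the inputs alone, as defined in Mazo (2021), and Zhang, Chen, and Wang (2023) gave conditions for the asymptotic normality of the resulting estimators.

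The variance decomposition behind these estimators also contains terms $V_{J\varepsilon}$, which measure the interaction between a set $J$ of inputs and the noise $\varepsilon$. Total indices and the effective dimension (Caflisch et al. 1997) depend on these terms, but the estimators use only their sum. Iooss, Ribatet, and Marrel (2008, Section 3.2) observed that the decompositions of $Y_m$ and $Y_d$ do not recover them. They left the construction of composite indices open and proposed reading the terms of $Y_d$ qualitatively. This raises a quantitative question: which interactions must be present in *every* model with a given variance function?

The answer involves the standard deviation $\sigma=\sqrt{Y_d}$. Let $\sigma_J$ denote its ANOVA components. Our main result, Theorem 1, states that for independent inputs, every integrable $Y_d\ge0$, and every sum $\widetilde Y_d$ of integrable functions of at most $q$ inputs each,

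$$
\sum_{|J|>k}\mathbb E\,\sigma_J^2\le C\Big(\mathbb E|Y_d-\widetilde Y_d|+q^3k^{-3/2}\,\mathbb EY_d\Big),\qquad q,k\ge1. \tag{1}
$$

The constant depends on neither the number of inputs nor their distributions. No smoothness, boundedness or positive lower bound on $Y_d$ is needed, and $\widetilde Y_d$ may take negative values. The left side is the high-order interaction variance of the location–scale model with variance function $Y_d$.

Theorem 2 shows that, for fixed $q\ge2$, no other choice of model improves the worst-case order. In particular, variance functions with only pairwise terms can force the noise to interact with arbitrarily many inputs at once. The largest fraction that they can force beyond order $k$ is of exact order $k^{-3/2}$. We do not determine the optimal dependence on $q$.

The closest earlier work concerns sums of squares, because noise of order $k$ has a variance function that is a sum of squares of order-$k$ functions. Grigoriev (2001) found nonnegative quadratics on the Boolean cube with no such representation of low order. Lee, Raghavendra, and Steurer (2015) and Lee, Prakash, de Wolf, and Yuen (2016) bounded the approximation error for these symmetric quadratics. Our lower bound uses Grigoriev's example with a more localized dual certificate.

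Other related results treat special functions. Hoyt and Owen (2020) bounded the mean dimension of ridge functions with kinks. Diakonikolas et al. (2021) related noise sensitivity to $L^1$ polynomial approximation for two-valued functions of Gaussian inputs. The Gotsman–Linial bound of OpenAI (2026) concerns the sign of a polynomial. We know of no earlier bound of the form (1), even for general nonnegative quadratics on the cube.

Our proof turns a pick-freeze design into a banded matrix and bounds the off-diagonal part of its square root. Standard decay estimates for functions of banded matrices involve the extreme eigenvalues (Demko et al. 1984; Schweitzer 2022). The estimate proved here involves only traces, which is what makes (1) distribution-free.

Section 2 defines the quantities of interest. Section 3 contains the results and their proofs. Section 4 evaluates the bounds on the Ishigami function.

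## 2 JOINT METAMODELS AND COMPATIBLE SIMULATION MODELS

Consider $\mathcal Y=f(X,\varepsilon)$ with real inputs $X=(X_1,\dots,X_p)$, and write $[p]=\{1,\dots,p\}$. The following assumption holds throughout.

**Assumption 1** $X_1,\dots,X_p,\varepsilon$ are independent, and $0<\mathrm{Var}(\mathcal Y)<\infty$.

Put $Y_m=\mathbb E(\mathcal Y\mid X)$, $Y_d=\mathrm{Var}(\mathcal Y\mid X)$ and $\sigma=\sqrt{Y_d}$. For a function $g$ of $X$ with values in a Hilbert space, $|g|$ is its pointwise norm and $\|g\|^2=\mathbb E|g|^2$. If $\|g\|<\infty$, its orthogonal ANOVA components $g_J$ are determined by $\mathbb E(g\mid X_u)=\sum_{J\subseteq u}g_J$. Define

$$
\tau_i(g):=\sum_{J\ni i}\|g_J\|^2=\tfrac12\mathbb E|g(X)-g(X^{(i)})|^2,\qquad H_k(g):=\sum_{|J|>k}\|g_J\|^2,
$$

where $X^{(i)}$ is $X$ with its $i$th entry resampled.

A function has *order at most $q$* if it is a sum of integrable functions of at most $q$ inputs each. Polynomials of degree $q$ with integrable terms and ANOVA-kernel metamodels truncated at order $q$ are examples. Since $H_k(g)$ is the squared distance from $g$ to the functions of order at most $k$,

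$$
H_k(g)\le2H_k(g')+2\|g-g'\|^2. \tag{2}
$$

We regard the noise $r(x):=f(x,\cdot)-Y_m(x)$ as a function with values in the $L^2$ space of $\varepsilon$. Then $|r|=\sigma$, and

$$
\mathrm{Var}(\mathcal Y)=\mathrm{Var}(Y_m)+\sum_{J\subseteq[p]}V_{J\varepsilon},\qquad V_{J\varepsilon}=\|r_J\|^2,\qquad \sum_JV_{J\varepsilon}=\mathbb EY_d.
$$

The term with $J=\emptyset$ is the main effect $V_\varepsilon$ of the noise. The total Sobol' index of $X_i$ is $S_i^{\rm tot}=(\tau_i(Y_m)+\tau_i(r))/\mathrm{Var}(\mathcal Y)$.

**Compatible Models.** A model $f'(X,\varepsilon')$ satisfying Assumption 1 is *compatible* if it has the same $Y_m$ and $Y_d$. Even an exact joint metamodel cannot distinguish compatible models. One of them is the *location–scale model* $Y_m(X)+\sigma(X)Z$, with $Z$ standard normal, for which $V_{J\varepsilon}=\|\sigma_J\|^2$.

**The Forced Interaction Variance.** Define

$$
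\theta_k:=\inf_{\text{compatible models}}\ \sum_{|J|>k}V_{J\varepsilon}.
$$

This is the best lower bound on the high-order interaction variance that follows from $Y_m$ and $Y_d$. The location–scale model gives $\theta_k\le H_k(\sigma)$.

If $Y_d$ has order at most one, subtracting essential infima gives $Y_d=v_0+\sum_iv_i(X_i)$ with all terms nonnegative. The noise $\sum_{i=0}^p\sqrt{v_i}\,Z_i$, with independent standard normal $Z_i$, then shows that $\theta_1=0$. Theorem 2 shows that this exact representation has no analogue at order two.

## 3 THEORETICAL ANALYSIS

We begin with bounds computed from the true functions. We then prove (1) and its optimality.

### 3.1 Analysis Based on the True Mean and Variance Functions

The first result is elementary. Its lower bound is the classical inequality $\mathrm{sd}(A-B)\ge|\mathrm{sd}(A)-\mathrm{sd}(B)|$; see, e.g., Gelbrich (1990).

**Proposition 1** Under Assumption 1, every compatible model satisfies

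$$
\frac{\tau_i(Y_m)+\tau_i(\sigma)}{\mathrm{Var}(\mathcal Y)}\le S_i^{\rm tot}\le\frac{\tau_i(Y_m)+\mathbb EY_d}{\mathrm{Var}(\mathcal Y)},\qquad 0\le V_{J\varepsilon}\le\|\mathbb E(\sigma\mid X_J)\|^2. \tag{3}
$$

Suppose also that the inputs have continuous distribution functions. Then the attainable vectors $(S_1^{\rm tot},\dots,S_p^{\rm tot})$ are dense in the box given by (3). For each $J\ne[p]$, the attainable values of $V_{J\varepsilon}$ are dense in its interval.

*Proof.* We have $|r(x)-r(x')|\ge|\sigma(x)-\sigma(x')|$ and $\tau_i(r)\le\|r\|^2$. Also $\|r_J\|\le\|\mathbb E(r\mid X_J)\|\le\|\mathbb E(\sigma\mid X_J)\|$. This proves (3).

For continuous inputs, choose orthonormal sequences $(s_{i,n}(X_i))_{n\ge1}$ with values $\pm1$. For $A\subseteq[p]$, put $g^{A,n}=\sigma\prod_{i\in A}s_{i,n}$. If $A\subseteq u$, then $\|\mathbb E(g^{A,n}\mid X_u)\|=\|\mathbb E(\sigma\mid X_u)\|$. If some $i\in A$ lies outside $u$, this norm tends to zero. Indeed, $\mathbb E_{X_i}(\sigma s_{i,n})\to0$ in $L^2$ by Bessel's inequality and dominated convergence.

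Take a probability vector $(\lambda_A)$ and independent standard normal variables $Z_A$. The noise $\sum_A\sqrt{\lambda_A}\,g^{A,n}Z_A$ is compatible, and Möbius inversion gives

$$
V_{J\varepsilon}\xrightarrow[n\to\infty]{}\sum_{A,K:\,A\cup K=J}\lambda_A\|\sigma_K\|^2 .
$$

If $\lambda$ includes each $i$ independently with probability $t_i$, then $\tau_i(r)\to t_i\mathbb EY_d+(1-t_i)\tau_i(\sigma)$ for all $i$. These limits fill the box. Mixing $A=J$ with $A=[p]$ fills the interval for $V_{J\varepsilon}$. $\square$

Taking $A=[p]$ shows that, for continuous inputs, almost all the noise variance can be placed in the highest-order term. Thus an input that is absent from $Y_d$ may still interact with the noise, and a joint metamodel can bound $H_k(r)$, $k<p$, only from below. The next result gives such a bound in terms of $\sigma$.

**Proposition 2** Under Assumption 1, for integers $K\ge k\ge1$,

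$$
\tfrac12H_K(\sigma)-10\,(k/K)^{3/2}\,\mathbb EY_d\le\theta_k\le H_k(\sigma).
$$

*Proof.* Only the lower bound needs proof. Obtain $X^*$ from $X$ by resampling each entry independently with probability $1/K$. The operator $\Pi\varphi=\mathbb E(\varphi(X^*)\mid X)$ multiplies $\varphi_J$ by $(1-1/K)^{|J|}$. Put $\alpha=k/K$ and

$$
\mathcal E(\varphi):=\langle\varphi,(I-\Pi)\varphi\rangle=\tfrac12\mathbb E|\varphi(X^*)-\varphi(X)|^2 .
$$

Every square-integrable Hilbert-valued $\varphi$ of order at most $k$ satisfies

$$
\|(I-\Pi)\varphi\|\le\alpha\|\varphi\|,\qquad\mathcal E(|\varphi|)\le\mathcal E(\varphi)\le\alpha\|\varphi\|^2. \tag{4}
$$

Let $r$ be any compatible noise, $g=\sum_{|J|\le k}r_J$, and $h=(I-\Pi)|g|$. Since $\Pi|g|\ge|\Pi g|$, we have the Kato-type inequality $h_+\le|(I-\Pi)g|$. Hence $\|h_+\|\le\alpha\|g\|$. Also,

$$
h_-\le\kappa:=\big(\mathbb E(|g(X^*)-g(X)|^2\mid X)\big)^{1/2},\qquad\|\kappa\|^2\le2\alpha\|g\|^2 .
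$$

For a fixed resampled set and fixed new values, $g(X^*)-g(X)$ has order at most $k$ in $X$. So $\kappa$ is the norm of a Hilbert-valued function of order at most $k$, and (4) gives $\mathcal E(\kappa)\le\alpha\|\kappa\|^2$. Therefore

$$
\|h_-\|^2\le\langle h_+,\kappa\rangle-\langle h,\kappa\rangle\le\alpha\|g\|\|\kappa\|+\sqrt{\mathcal E(|g|)\mathcal E(\kappa)}\le2\sqrt2\,\alpha^{3/2}\|g\|^2 .
$$

It follows that $H_K(|g|)\le(1-e^{-1})^{-2}\|h\|^2\le10\alpha^{3/2}\mathbb EY_d$. Finally, $\|\sigma-|g|\|^2\le\|r-g\|^2=H_k(r)$. Apply (2) and take the infimum over $r$. $\square$

### 3.2 Analysis Based on a Variance Metamodel

The preceding proof starts from a low-order noise $g$. A low-order variance function need not have one, so (1) requires a different argument.

Let $X'$ be an independent copy of $X$. For $y\in\{\pm1\}^p$, let $X^y$ have $i$th entry $X_i$ if $y_i=1$, and $X_i'$ otherwise. These are the $2^p$ points of the full pick-freeze design. Write $\chi_U(y)=\prod_{i\in U}y_i$. For real $g$, define

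$$
\hat g(U):=2^{-p}\sum_yg(X^y)\chi_U(y),\qquad M(g)_{ST}:=\hat g(S\triangle T),\quad S,T\subseteq[p].
$$

Treating functions on the cube as operators is an established device; see Ben Efraim and Lust-Piquard (2008), and OpenAI (2026) for arguments that grade the operators by degree. Let $\zeta_j$ be a sum of $j$ independent steps equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

**Proposition 3** Under Assumption 1, the following hold.

1. $M(g)$ is symmetric. For measurable $\phi$, we have $M(\phi(g))=\phi(M(g))$, and $2^{-p}\mathbb E\operatorname{tr}\phi(M(g))=\mathbb E\phi(g)$ when $\phi(g)$ is integrable.
2. If $g$ has order at most $q$, then $M(g)_{ST}=0$ whenever $||S|-|T||>q$.
3. If $\|g\|<\infty$ and $h:\mathbb Z\to[0,\infty)$, then

$$
2^{-p}\,\mathbb E\sum_{S,T}h(|S|-|T|)\,M(g)_{ST}^2=\sum_J\|g_J\|^2\,\mathbb Eh(\zeta_{|J|}). \tag{5}
$$

*Proof.* The matrix $M(g)$ represents multiplication by $y\mapsto g(X^y)$ in the orthonormal basis $(\chi_S)$, and each $X^y$ has the law of $X$. This proves part 1. In part 2, that function of $y$ has degree at most $q$, while $|S\triangle T|\ge||S|-|T||$.

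For part 3, the pick-freeze identity gives

$$
\mathbb E\,g(X^y)g(X^{y'})=\sum_J\|g_J\|^2\mathbf 1\{y_J=y'_J\}=\sum_J\|g_J\|^22^{-|J|}\sum_{U\subseteq J}\chi_U(y)\chi_U(y').
$$

Hence $\mathbb E\hat g(U)^2=\sum_{J\supseteq U}2^{-|J|}\|g_J\|^2$. If $U\subseteq J$ and $T\subseteq[p]$ are independent and uniform, then $|T\triangle U|-|T|$ has the law of $\zeta_{|J|}$. This proves (5). $\square$

We write $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the trace, Frobenius and operator norms. A first consequence of Proposition 3 is a bound on the mean dimension of $\sigma$.

**Proposition 4** Under Assumption 1, if $Y_d$ has order at most $q$, then $\sum_i\tau_i(\sigma)\le q^2\,\mathbb EY_d$.

*Proof.* Order the subsets by size. The matrix $W=M(Y_d)$ is positive semidefinite and banded. Cholesky factorization of $W+\delta I$, followed by a subsequential limit as $\delta\downarrow0$, gives $W=AA^\top$ with $A_{ST}=0$ unless $0\le|S|-|T|\le q$. Put $\Lambda=\operatorname{diag}(|S|)$ and

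$$
B=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad\Lambda'=\begin{pmatrix}\Lambda&0\\0&\Lambda+\frac q2I\end{pmatrix}.
$$

The commutator satisfies $\|[\Lambda',B]\|_F^2\le2(q/2)^2\|A\|_F^2=\frac12q^2\operatorname{tr}W$. In an eigenbasis of $B$, the inequality $||s|-|t||\le|s-t|$ gives $\|[\Lambda',|B|]\|_F\le\|[\Lambda',B]\|_F$, as in Araki and Yamagami (1981). The upper left block of $|B|$ is $W^{1/2}=M(\sigma)$. Apply (5) with $h(x)=x^2$, using $\mathbb E\zeta_j^2=j/2$. $\square$

Proposition 4 gives only the rate $1/k$ and allows no metamodel error. The next two results remove both limitations.

Matrices are now finite and partitioned into consecutive square diagonal blocks of arbitrary sizes. We index the blocks by $\mathbb Z$, with empty blocks outside a finite interval, and let $P_a$ be the projection onto the blocks with index at most $a$. Let $n(M;s)$ count the singular values of $M$ exceeding $s$. We use two standard facts. First, $n(M+M';s)\le n(M;s)+\operatorname{rank}M'$. Second, $\sum_b\|M_{b+j,b}\|_1\le\|M\|_1$ for each $j$.

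**Proposition 5** Let $A$ be block lower bidiagonal and $z>0$. Put

$$
R=z^2(AA^\top+z^2I)^{-1},\qquad N(t)=\sum_bn(A_{b+1,b};tz).
$$

There are finite numbers $G_0\ge G_1\ge\cdots$, continuous in $(A,z)$, such that for all $j\ge0$ and $t>0$,

$$
\sum_a\|(I-P_{a+j})RP_a\|_1\le G_j,\qquad G_{j+1}\le\frac{tG_j+N(t)}{1+t},\qquad G_2\le4\int_0^1sN(s)\,ds. \tag{6}
$$

*Proof.* Fix $a$. For a vector $x$, put $u=z(AA^\top+z^2I)^{-1}P_ax$ and $v=A^\top u$. Define positive semidefinite matrices $B_b=B_b^{(a)}$ by

$$
|B_bx|^2=e_b:=\sum_{c\ge b}|v_c|^2+z^2\sum_{c>b}|u_c|^2 .
$$

The sequence $e_b$ is nonincreasing, and $e_b\le|v|^2+z^2|u|^2=x^\top P_aRP_ax\le|x|^2$. Set

$$
G_j:=\sum_a\|B^{(a)}_{a+j}\|_1 .
$$

Only finitely many terms are nonzero. Since $|(I-P_b)RP_ax|^2=z^2\sum_{c>b}|u_c|^2\le e_b$, the first inequality in (6) holds.

Now let $b\ge a$. The vector $Av+z^2u=zP_ax$ vanishes on the blocks beyond $b$. Taking its inner product with $(I-P_b)u$ gives

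$$
e_{b+1}+z^2|u_{b+1}|^2=-u_{b+1}^\top A_{b+1,b}\,v_b. \tag{7}
$$

Put $\alpha=|v_b|$ and $\beta=z|u_{b+1}|$, so that $e_b-e_{b+1}=\alpha^2+\beta^2$. Let $n_b=n(A_{b+1,b};tz)$. On a subspace of vectors $x$ of codimension at most $n_b$, we have $|A_{b+1,b}v_b|\le tz\alpha$. There (7) gives $e_{b+1}\le t\alpha\beta-\beta^2$.

With $\vartheta=t/(1+t)$, we have $(1-\vartheta^2)t\le2\vartheta$. On the same subspace, therefore,

$$
(1-\vartheta^2)e_{b+1}\le2\vartheta\alpha\beta-(1-\vartheta^2)\beta^2\le\vartheta^2(\alpha^2+\beta^2).
$$

Rearranging,

$$
|B_{b+1}x|\le\vartheta|B_bx|\quad\text{on a subspace of codimension at most }n_b. \tag{8}
$$

Because $e_{b+1}\le e_b$ for all $x$, we can write $B_{b+1}=QB_b$, where $Q$ is a contraction that vanishes on $\ker B_b$. By (8), at most $n_b$ singular values of $Q$ exceed $\vartheta$. Truncating them at $\vartheta$ gives $Q=Q'+Q''$ with $\|Q'\|_{\rm op}\le\vartheta$ and $\|Q''\|_1\le(1-\vartheta)n_b$. Since $\|B_b\|_{\rm op}\le1$,

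$$
\|B_{b+1}\|_1\le\vartheta\|B_b\|_1+(1-\vartheta)n_b .
$$

Taking $b=a+j$ and summing over $a$ proves the second inequality in (6).

Finally, use (8) at $b=a$ and $b=a+1$. Since $\vartheta\le t$, this gives $n(B_{a+2};t^2)\le n_a+n_{a+1}$. Insert this into $\|B_{a+2}\|_1=\int_0^12t\,n(B_{a+2};t^2)\,dt$ and sum over $a$. $\square$

To allow negative metamodel values, we extend the square root to $\mathbb R$. Define

$$
\psi_z(x):=\frac{x}{x+3z^2}\mathbf 1\{x>-z^2\},\qquad\Phi(x):=\frac{2\sqrt3}{\pi}\int_0^\infty\psi_z(x)\,dz .
$$

Then $|\psi_z|\le1$, and $\Phi(x)=\sqrt x$ for $x\ge0$. For $x<0$, the bound $|\psi_z(x)|\le|x|/(2z^2)$ on $z>\sqrt{|x|}$ gives $-\sqrt{|x|}\le\Phi(x)\le0$. In both cases,

$$
(\sqrt v-\Phi(x))^2\le2|v-x|\qquad\text{for all }v\ge0. \tag{9}
$$

**Proposition 6** Let $W$ be real, symmetric and block tridiagonal, with negative part $W_-\succeq0$. For every integer $\ell\ge2$,

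$$
\sum_{|a-b|\ge2\ell}\|\Phi(W)_{ab}\|_F^2\le1100\,\ell^{-3}\operatorname{tr}|W|+27\operatorname{tr}W_- .
$$

*Proof.* Write $\omega=\operatorname{tr}|W|$ and $\omega_-=\operatorname{tr}W_-$. Let $\nu(z)$ count the eigenvalues of $W$ below $-z^2$. For any matrix $M$ and $c>0$,

$$
\int_0^\infty z\,\nu(z)\,dz=\frac{\omega_-}2,\qquad\int_0^\infty z\,n(M;cz^2)\,dz=\frac{\|M\|_1}{2c}. \tag{10}
$$

*Step 1: a low-rank correction.* Discard the finitely many $z$ for which $W+3z^2I$, or a leading principal submatrix of $W+z^2I$, is singular. For the other $z$, block elimination gives $W+z^2I=LDL^\top$, with $L$ unit block lower bidiagonal and $D$ symmetric and block diagonal.

Let $\nu_b$ count the negative eigenvalues of $D_{bb}$. Sylvester's law of inertia gives $\sum_b\nu_b=\nu(z)$. The matrix $K=LD_-L^\top$ is block tridiagonal, and

$$
\operatorname{rank}K=\nu(z),\qquad\operatorname{rank}K_{b+1,b}\le\nu_b,\qquad\operatorname{rank}K_{bb}\le\nu_{b-1}+\nu_b .
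$$

Moreover, $T:=W+K+2z^2I=LD_+L^\top+z^2I\succeq z^2I$. Let $T=AA^\top$ be its Cholesky factorization, so that $A$ is block lower bidiagonal. Proposition 5 provides $R_z$, $N_z(t)$ and $G_j(z)$, all measurable in $z$.

*Step 2: counting singular values.* We have $T_{b+1,b}=A_{b+1,b}A_{bb}^\top$ and $\|A_{bb}^{-1}\|_{\rm op}\le\|A^{-1}\|_{\rm op}\le1/z$. Hence, for $t>0$,

$$
n(A_{b+1,b};tz)\le n(W_{b+1,b};tz^2)+\nu_b .
$$

Also $A_{b+1,b}A_{b+1,b}^\top\preceq T_{b+1,b+1}$. For $t\ge2$ we have $t^2-2\ge t^2/2$, so

$$
n(A_{b+1,b};tz)\le n(W_{b+1,b+1};t^2z^2/2)+\nu_b+\nu_{b+1}.
$$

Put $\bar N(t)=\int_0^\infty zN_z(t)\,dz$. Summing over $b$ and using (10),

$$
\bar N(t)\le\frac{\omega}{2t}+\frac{\omega_-}2\quad(t>0),\qquad\bar N(t)\le\frac\omega{t^2}+\omega_-\quad(t\ge2). \tag{11}
$$

*Step 3: solving the recursion.* Put $\bar G_j=\int_0^\infty zG_j(z)\,dz$. We claim that

$$
\bar G_j\le72\,\omega/j^2+\omega_-,\qquad j\ge2. \tag{12}
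$$

By (6) and (11), $\bar G_2\le2\omega+\omega_-$. Monotonicity gives (12) for $2\le j\le6$. If (12) holds at some $j\ge6$, take $t=j/3$ in (6) and integrate to obtain

$$
\bar G_{j+1}\le\frac{72/j+27/j^2}{j+3}\,\omega+\omega_-\le\frac{72\,\omega}{(j+1)^2}+\omega_- .
$$

The last step uses $27(j+1)^2\le72j(j-1)$ for $j\ge6$. This proves (12).

*Step 4: comparison with $\psi_z(W)$.* We have $R_z=z^2(W+K+3z^2I)^{-1}$ and $0\preceq R_z\preceq I/2$. Both $I-3R_z$ and $\psi_z(W)$ have operator norm at most one. Each differs from $I-3z^2(W+3z^2I)^{-1}$ by a matrix of rank at most $\nu(z)$. Therefore

$$
\|\psi_z(W)-I+3R_z\|_1\le4\nu(z). \tag{13}
$$

For $s\in\{0,\dots,\ell-1\}$, group the blocks into runs $(s+i\ell,\,s+(i+1)\ell]$, $i\in\mathbb Z$. Let $\Gamma_s$ delete all matrix entries that join equal or adjacent runs. This map is an orthogonal projection for the Frobenius inner product. It keeps every block with $|a-b|\ge2\ell$, and it satisfies $\Gamma_sI=0$ and $\|\Gamma_sM\|_1\le4\|M\|_1$.

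Splitting the lower triangular part of $\Gamma_sR_z$ by column runs, and using symmetry, gives

$$
\|\Gamma_sR_z\|_1\le2\sum_{a\equiv s\ (\mathrm{mod}\ \ell)}\|(I-P_{a+\ell})R_zP_a\|_1 .
$$

By (6) and (13),

$$
\frac1\ell\sum_s\|\Gamma_s\psi_z(W)\|_1\le\frac{6G_\ell(z)}\ell+16\nu(z). \tag{14}
$$

*Step 5: integration.* The integral defining $\Phi(W)$ converges absolutely. Since $\Gamma_s$ is an orthogonal projection and $\|\psi_y(W)\|_{\rm op}\le1$,

$$
\|\Gamma_s\Phi(W)\|_F^2=\frac{24}{\pi^2}\int_0^\infty\!\!\int_0^z\langle\psi_y(W),\Gamma_s\psi_z(W)\rangle_F\,dy\,dz\le\frac{24}{\pi^2}\int_0^\infty z\,\|\Gamma_s\psi_z(W)\|_1\,dz .
$$

Average over $s$ and use (10), (12) and (14). The sum in the statement is at most

$$
\frac{24}{\pi^2}\Big(\frac{6\bar G_\ell}\ell+8\omega_-\Big)\le\frac{24}{\pi^2}\Big(\frac{432\,\omega}{\ell^3}+11\omega_-\Big)\le\frac{1100\,\omega}{\ell^3}+27\omega_- .\qquad\square
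$$

We can now prove the main result.

**Theorem 1** There is a universal constant $C$ such that, under Assumption 1, for all integers $q,k\ge1$ and every real function $\widetilde Y_d$ of order at most $q$,

$$
\theta_k\le H_k(\sigma)\le C\Big(\mathbb E|Y_d-\widetilde Y_d|+q^3k^{-3/2}\,\mathbb EY_d\Big).
$$

*Proof.* If $k<64q^2$, then $H_k(\sigma)\le\mathbb EY_d\le512\,q^3k^{-3/2}\mathbb EY_d$. So assume $k\ge64q^2$ and put $\ell=\lfloor\sqrt k/(4q)\rfloor$. Then $\ell\ge2$ and $\ell\ge\sqrt k/(6q)$.

Let $\delta=\mathbb E|Y_d-\widetilde Y_d|$ and $g=\Phi(\widetilde Y_d)$. By (9) and $Y_d\ge0$,

$$
\|\sigma-g\|^2\le2\delta,\qquad\mathbb E(\widetilde Y_d)_-\le\delta,\qquad\mathbb E|\widetilde Y_d|\le\mathbb EY_d+\delta .
$$

Assign each subset $S$ to block $\lfloor|S|/q\rfloor$. By Proposition 3, $W=M(\widetilde Y_d)$ is block tridiagonal and $\Phi(W)=M(g)$. If $||S|-|T||\ge2\ell q$, the block indices of $S$ and $T$ differ by at least $2\ell$. Apply Proposition 6, take expectations, and use (5) to get

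$$
\sum_J\|g_J\|^2\,\mathbb P(|\zeta_{|J|}|\ge2\ell q)\le1100\,\ell^{-3}(\mathbb EY_d+\delta)+27\delta .
$$

We have $\mathbb E\zeta_j^2=j/2$ and $\mathbb E\zeta_j^4\le3j^2/4$. The Paley–Zygmund inequality gives $\mathbb P(|\zeta_j|\ge\sqrt j/2)\ge1/12$. Since $2\ell q\le\sqrt k/2$, the left side above is at least $H_k(g)/12$. By (2),

$$
H_k(\sigma)\le24\big(1100\,\ell^{-3}(\mathbb EY_d+\delta)+27\delta\big)+4\delta .
$$

As $\ell^{-3}\le\min\{1/8,\ 216\,q^3k^{-3/2}\}$, the theorem holds with $C=6\cdot10^6$. $\square$

The constant has not been optimized. The theorem applies to every realization of a fitted metamodel of order at most $q$, however it was trained. If $Y_d$ is square-integrable, taking $\widetilde Y_d$ to be its ANOVA truncation bounds the first term by $H_q(Y_d)^{1/2}$. This links the Sobol' decomposition of $Y_d$ to the forced interactions. There is also a converse.

**Corollary 1** Consider any family of models satisfying Assumption 1 with $\mathbb EY_d=1$. The dimensions and input distributions may vary. The following are equivalent, with each limit uniform over the family.

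1. The $L^1$ distance from $Y_d$ to the functions of order at most $q$ tends to zero as $q\to\infty$.
2. $H_k(\sigma)\to0$ as $k\to\infty$.
3. $\theta_k\to0$ as $k\to\infty$.

*Proof.* Theorem 1 shows that 1 implies 2, and $\theta_k\le H_k(\sigma)$ shows that 2 implies 3. For a compatible noise $r$, let $g=\sum_{|J|\le k}r_J$. Then $|g|^2$ has order at most $2k$, and

$$
\mathbb E\big|Y_d-|g|^2\big|\le\|r-g\|\,\|r+g\|\le2H_k(r)^{1/2}.
$$

Hence 3 implies 1. $\square$

### 3.3 Optimality of the Rate

Let $\Theta(q,k,\eta)$ be the supremum of $\theta_k/\mathbb EY_d$ over all models, in all dimensions, that satisfy Assumption 1, have $\mathbb EY_d>0$, and admit a $\widetilde Y_d$ of order at most $q$ with $\mathbb E|Y_d-\widetilde Y_d|\le\eta\,\mathbb EY_d$.

We use the following result of Grigoriev (2001). It also follows by evaluating Blekherman's representation (Lee, Prakash, de Wolf, and Yuen 2016, Theorem 2.4) at $p/2$.

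**(G)** *Let $p$ be odd and let $g$ be a real polynomial of degree at most $k<p/2$ on $\{0,1\}^p$. The average of $g^2$ over the points with coordinate sum $s$ is given by a polynomial in $s$ of degree at most $2k$. This polynomial is nonnegative at $s=p/2$.*

**Theorem 2** For all integers $q\ge2$ and $k\ge1$, and all $\eta\in[0,1]$,

$$
\frac{\eta+k^{-3/2}}{502}\le\Theta(q,k,\eta)\le C\big(\eta+q^3k^{-3/2}\big).
$$

The lower bound holds already for inputs uniform on $[0,1]$.

*Proof.* The upper bound is Theorem 1. It suffices to show that $\Theta\ge k^{-3/2}/500$ and $\Theta\ge\eta/2$. Write $X_i=(\beta_i+U_i)/2$, with independent fair bits $\beta_i$ and uniform variables $U_i$.

*The term $k^{-3/2}$.* Take

$$
p=4k+1,\qquad s=\sum_i\beta_i,\qquad\xi=s-p/2,\qquad Y_d=\xi^2-\tfrac14 .
$$

Since $\xi$ is a half-integer, $Y_d\ge0$. It has order two, and $\mathbb EY_d=k$.

Let $\rho_j=2^{-p}\binom pj$. The largest of these is $\rho_*=p!!/(p+1)!!\le(p+1)^{-1/2}$. Let $L_0,\dots,L_p$ be the Lagrange basis polynomials for the nodes $0,\dots,p$. From $\prod_{j=0}^p|p/2-j|=(p!!)^2/2^{p+1}$ we obtain

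$$
\frac{|L_s(p/2)|}{\rho_s}=\frac\gamma{|\xi|},\qquad\gamma:=\frac{(p+1)\rho_*}2\le\frac{\sqrt{p+1}}2 .
$$

Lee, Raghavendra, and Steurer (2015) use these interpolation weights as a dual certificate. We localize them with the Chebyshev polynomial $T_{2k+1}$. Define

$$
\phi(x):=\frac{T_{2k+1}(2x/p)}{T_{2k+1}'(0)\,(2x/p)},\qquad D:=\phi(\xi)\,\frac{L_s(p/2)}{\rho_s}.
$$

The polynomial $\phi$ has degree $2k$ and $\phi(0)=1$. Since $|T'_{2k+1}(0)|=2k+1$, we have $|\phi(x)|\le1/|x|$ for $0<|x|\le p/2$. Thus $|D|\le\gamma/\xi^2$. Using $\sum_{x\in\mathbb Z+1/2}x^{-2}=\pi^2$,

$$
\sup|D|\le2\sqrt{p+1},\qquad\mathbb E(D^2Y_d)\le\pi^2\gamma^2\rho_*\le\frac{\pi^2}4\sqrt{p+1}. \tag{15}
$$

Lagrange interpolation gives $\mathbb E(D\,P(s))=P(p/2)$ for every polynomial $P$ of degree at most $2k$. In particular, $\mathbb E(DY_d)=-1/4$.

Let $r$ be any compatible noise, $g=\sum_{|J|\le k}r_J$, and $h=r-g$. Given all $U_i$ and $\varepsilon$, the function $g$ is a polynomial of degree at most $k$ in the bits. Hence (G) gives $\mathbb E(D|g|^2)\ge0$. Multiply the identity $Y_d=|g|^2+2\langle r,h\rangle-|h|^2$ by $D$ and take expectations. With $t=(p+1)^{1/4}\|h\|$, (15) yields

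$$
\tfrac14\le2\|D\sigma\|\,\|h\|+\sup|D|\,\|h\|^2\le\pi t+2t^2 .
$$

So $t\ge1/14$. Since $p+1\le6k$,

$$
H_k(r)=\|h\|^2\ge\frac1{196\sqrt{6k}}\ge\frac{k^{-3/2}}{500}\,\mathbb EY_d .
$$

*The term $\eta$.* Take $p=2k+2$, $\chi=\prod_{i\le2k+1}(2\beta_i-1)$ and $\lambda=2\eta/(1+\eta)$. Put

$$
Y_d=1-\mathbf 1\{X_p\le\lambda,\ \chi=-1\},\qquad\widetilde Y_d=1 .
$$

Then $\mathbb E|Y_d-\widetilde Y_d|=\lambda/2=\eta\,\mathbb EY_d$.

Fix $X_p\le\lambda$, $U_1,\dots,U_{2k+1}$ and $\varepsilon$, and view a compatible noise $r$ as a function of the first $2k+1$ bits. Almost surely it vanishes where $\chi=-1$, so $r=\chi r$. Its Walsh coefficients at complementary sets are therefore equal, and half of its squared norm lies above degree $k$. Every function of order at most $k$ has degree at most $k$ in these bits. Hence

$$
H_k(r)\ge\tfrac12\mathbb E\big(Y_d\mathbf 1\{X_p\le\lambda\}\big)=\frac\lambda4=\frac\eta2\,\mathbb EY_d .\qquad\square
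$$

## 4 NUMERICAL EVALUATION

We evaluate Proposition 1 in closed form on the example used by Marrel et al. (2012) and Zhang, Chen, and Wang (2023):

$$
\mathcal Y=\sin X_1+7\sin^2X_2+0.1\,\varepsilon^4\sin X_1,
$$

where $X_1,X_2,\varepsilon$ are independent and uniform on $[-\pi,\pi]$.

**Setting.** Here $Y_m=(1+\pi^4/50)\sin X_1+7\sin^2X_2$ and $\sigma=c\,|\sin X_1|$, with $c^2=\pi^8(1/900-1/2500)$. Thus $\mathbb EY_d=c^2/2$, $\mathbb E\sigma=2c/\pi$, $\tau_1(\sigma)=c^2(1/2-4/\pi^2)$ and $\tau_2(\sigma)=0$.

Table 1: Sharp bounds from the mean and variance functions, and the true values.

| Quantity | Lower bound | Upper bound | True value |
|---|---|---|---|
| $S_1^{\rm tot}$ | 0.3601 | 0.5576 | 0.5576 |
| $S_2^{\rm tot}$ | 0.4424 | 0.6861 | 0.4424 |
| $V_\varepsilon/\mathrm{Var}(\mathcal Y)$ | 0 | 0.1975 | 0 |
| $V_{1\varepsilon}/\mathrm{Var}(\mathcal Y)$ | 0 | 0.2437 | 0.2437 |
| $V_{2\varepsilon}/\mathrm{Var}(\mathcal Y)$ | 0 | 0.1975 | 0 |

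**Results.** The variance function raises the lower bound on $S_1^{\rm tot}$ from the first-order index $0.3139$ to $0.3601$. Although $X_1$ explains all the variation in $Y_d$, only a fraction $1-8/\pi^2\approx0.19$ of the noise variance is forced to involve $X_1$. The two true total indices lie at opposite ends of their intervals, so neither endpoint is a reliable point estimate.

For independent inputs, then, the ANOVA decomposition of the standard deviation gives quantitative information on input–noise interactions. Two questions remain open here: the optimal dependence on $q$ in Theorem 1, and the extension to dependent inputs.
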